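# Random Geometric Graphs can be Canonized in Polynomial Time, yet Their Weisfeiler–Leman Dimension can be Unbounded

Claude

*Autonomous unpublished manuscript*

## Abstract

The Weisfeiler–Leman (WL) hierarchy bounds the expressive power of graph neural networks (GNNs). This bound is often considered harmless, because the first level already identifies almost every graph. That fact concerns graphs with independent edges. We study random geometric graphs, which connect nodes whose hidden features are close. We first show that they can be canonically labeled in polynomial time with high probability, in every fixed dimension and from vanishing to linear average degree. We then show that the WL hierarchy does not explain this. In dimension at least three, with $n$ nodes and average degree $k\ge\log^3 n$, the WL dimension is $\Theta(\log n/\log k)$. For $1\le k\le n^{o(1)}$, no fixed level identifies a typical graph. The upper bounds build on Sato's idea that message passing from a constant number of marked nodes exposes the hidden features.

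## 1 Introduction

Message-passing GNNs distinguish no more graphs than color refinement, the first level of the WL hierarchy [17, 23]. Higher-order GNNs correspond to higher levels [16, 17]. Cai, Fürer and Immerman [8] constructed graphs that defeat any given level.

The usual view is that such graphs have to be built on purpose. Babai, Erdős and Selkow [5] proved that color refinement identifies almost every graph, and Erdős–Rényi graphs are now known to have polynomial-time canonical labelings at every density [1, 22]. Many graphs in machine learning, however, come from thresholding distances between points. Their edges are strongly dependent, and these theorems do not apply. This paper asks the following question.

> *Is isomorphism easy for a typical geometric graph, and does a fixed WL level suffice?*

The first answer is yes, and the second is in general no. Our starting point is the work of Sato [21], who showed that a GNN recovers hidden features approximately once a constant number of nodes receive ids. We show that a constant number of such *landmarks* confine every color class to a region much smaller than the connection radius. What remains unresolved falls into small independent pieces. These pieces can be searched exhaustively, but Cai–Fürer–Immerman structures appear among them by chance.

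We make three contributions.

- We give a polynomial-time canonical labeling of random geometric graphs at all densities up to linear degree (Theorem 4.3).
- We determine their WL dimension up to a constant factor in dimension $d\ge3$, outside a polylogarithmic window of degrees. We characterize exactly when it is bounded (Corollary 4.5).
- We show that WL fails within the class of geometric graphs. Moving nine hidden features slightly gives a non-isomorphic graph that WL cannot tell from the original (Theorem 4.4).

## 2 Related Work

### 2.1 Isomorphism of Random Graphs

The average-case study of isomorphism goes back to [5]. Anastos, Kwan and Moore [1] and Verbitsky and Zhukovskii [22] settled the remaining densities of $G(n,p)$. Bollobás [7] and Isaev et al. [13] treated random regular graphs. Morris et al. [18] call for expressivity results on the graph classes met in applications.

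We know of no corresponding result for random geometric graphs with $d\ge3$. The general bounds are quasipolynomial time [3, 4] and $n^{\operatorname{polylog}\Delta}$ for maximum degree $\Delta$ [11]. Both are superpolynomial even at constant average degree, since $\Delta$ is unbounded. Neuen [19] solved the worst case for a different class, unit square graphs in the plane.

We borrow distance sequences from [7], canonization one window at a time from [6], and the decomposition along non-homogeneous pairs of color classes from [1, 2]. The parity gadget and its game analysis come from [8], and the counting proof of non-isomorphism follows Roberson [20]. The new part of the lower bound is a geometric realization of the gadget that occurs in a random sample without being planted.

### 2.2 Feature Recovery

Sato [21] combines random walks, shortest paths from landmarks and multidimensional scaling to recover features with small average error. Dani et al. [9] estimate positions from hop distances and from counts of nodes in the difference of two balls, a region that we also use. Dettmann and Knight [10] study nodes with identical neighborhoods.

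Our goal differs from recovery in that it is exact. Isomorphism depends on every edge, so we must also describe what approximate positions leave undetermined.

## 3 Background and Problem Formulation

### 3.1 Assumptions

**Assumption 1 (Domain).** $\mathcal Z\subset\mathbb R^d$, with $d\ge2$, is a fixed compact convex set with non-empty interior.

**Assumption 2 (Density).** The hidden features $z_1,\dots,z_n$ are i.i.d. with a density between $1/\Lambda$ and $\Lambda$ on $\mathcal Z$.

**Assumption 3 (Graph Generation).** Distinct nodes $u,v$ are adjacent in $G$ if and only if $\|z_u-z_v\|\le r$. Only $G$ is observed.

**Assumption 4 (Radius).** The radius $r=r(n)>0$ is at most one fifth of the inradius of $\mathcal Z$.

The uniform distribution on $[0,1]^d$ with any $r\le1/10$ is an example. We write

$$k=nr^d,\qquad K=\max\{k,\ 1/k,\ \log n\}.$$

The expected degree is $\Theta(k)$. Constants depend only on $d,\mathcal Z,\Lambda$, and $n$ is large. "With high probability" (w.h.p.) means with probability $1-O(n^{-1/2})$.

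### 3.2 Graph Neural Networks and the WL Hierarchy

*Color refinement* repeatedly recolors each node by its color and the multiset of its neighbors' colors. It is what a message-passing GNN with injective layers computes. Let $N[u]$ be the closed neighborhood of $u$. If $u,u'$ have the same final color, then

$$|N[u]\cap X|=|N[u']\cap X|\quad\text{for every color class }X.\tag{1}$$

*Landmarks* are nodes that start with unique colors.

We use the following standard facts [8, 12]. Two graphs are indistinguishable by $j$-WL if and only if they satisfy the same sentences of $C^{j+1}$, first-order logic with counting and $j+1$ variables. This holds if and only if Duplicator wins the bijective game with $j+1$ pebble pairs. Each class produced by color refinement is definable in $C^2$ from the initial colors.

The *WL dimension* $\dim(G)$ is the least $j\ge1$ for which $j$-WL distinguishes $G$ from every non-isomorphic graph.

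A *canonical labeling algorithm* either fails or returns the adjacency matrix of a copy of its input, and its outcome depends only on the isomorphism type. If it succeeds on $G$, it decides isomorphism between $G$ and any other graph.

### 3.3 Why Is Identification Challenging?

In $G(n,1/2)$, any two nodes have very different neighborhoods. In a geometric graph, two nodes at distance about $r/k$ have the same closed neighborhood with constant probability. Two such close pairs can also be joined by a perfect matching, so that swapping one pair forces a swap of the other. These dependencies can form chains and cycles, all far below the resolution of a consistent feature estimator. We need to determine how large they become.

## 4 Main Results

The argument has three parts.

- Section 4.1 localizes all nodes with landmarks and bounds what remains.
- Section 4.2 turns localization into a canonical labeling.
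- Section 4.3 shows that what remains forces a high WL level.

### 4.1 Landmarks can Localize Every Node

**Theorem 4.1.** *There are constants $m,C$ such that if $k\ge C\log n$, then w.h.p. some $m$ landmarks have the following property. Any two nodes with the same final color satisfy $\|z_u-z_{u'}\|\le Cr\log n/k$.*

*Proof sketch.* The landmarks localize one ball. Suppose that $u,u'$ share a color and $w$ is adjacent to only one of them. By (1), the class of $w$ crosses the bisector of $z_u,z_{u'}$. This is impossible if $w$ is already localized and far from that bisector. Localization therefore spreads outward without accumulating error. See Appendix A. ∎

**Theorem 4.2.** *If $k\ge\log^3n$ or $k\le1/\log n$, then w.h.p. $\dim(G)=O(1+\log n/\log K)$.*

*Proof sketch.* Two small classes can interact non-trivially only if their distance equals $r$ to second order. Such coincidences form a subcritical graph with small components. See Appendix A. ∎

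### 4.2 Random Geometric Graphs can be Canonized in Polynomial Time

**Theorem 4.3.** *There is a deterministic polynomial-time canonical labeling algorithm that succeeds on $G$ w.h.p., for every radius allowed by Assumption 4. It does not need to know $r$.*

*Proof sketch.* It suffices to obtain color classes of polylogarithmic size. For large $k$, we try all landmark tuples. For small $k$, each node serves as its own landmark, and the sizes of its first $O(\log n)$ distance layers localize it. See Appendix B. ∎

### 4.3 No Fixed WL Level can Identify Sparse Geometric Graphs

**Theorem 4.4.** *Let $d\ge3$. There is a constant $c>0$ such that the following holds w.h.p. whenever $j=\lfloor c\log n/\log K\rfloor\ge1$. One can move nine hidden features, each by at most $2rK^{-9}$, so that the resulting geometric graph $G'$ is not isomorphic to $G$ and $j$-WL does not distinguish $G'$ from $G$.*

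*Proof sketch.* We realize the parity construction over a $t$-vertex expander by $19t$ points in clusters so small that no other node splits a cluster. The configuration has probability $K^{-O(t)}$ at each location, so it occurs for some $t=\Theta(\log n/\log K)$. See Appendix C. ∎

Theorems 4.2 and 4.4 combine as follows.

**Corollary 4.5.** *Let $d\ge3$. If $k\ge\log^3n$ or $k\le1/\log n$, then w.h.p.*

$$\dim(G)=\Theta\!\left(1+\frac{\log n}{|\log k|}\right).$$

*For all other $k$, w.h.p. $\dim(G)=\Omega(\log n/\log\log n)$. In particular, some fixed WL level identifies $G$ w.h.p. if and only if $\liminf_n|\log k|/\log n>0$.*

**Remark (Random Node Ids).** Theorem 4.4 also limits GNNs that give ids to $m\le j-1$ uniformly random nodes, as in [21]. The first $m$ rounds of the bijective game match the $m$-tuples of $G$ and $G'$ so that color refinement cannot distinguish the marked graphs. Every invariant output therefore has the same distribution on both graphs.

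## 5 Conclusion

Hidden features make isomorphism easy on average, because message passing from landmarks leaves only small classes unresolved. In three or more dimensions, the same geometry produces parity structures of order $\log n/\log K$. Graphs that defeat every GNN of bounded order are thus typical in a standard model of sparse spatial data.

## A Proof of Theorems 4.1 and 4.2

**Conventions for all proofs.** We identify nodes with their features, center an inscribed ball at the origin, and rescale so that $r=1$. The rescaled domain $\mathcal D$ satisfies $B(0,R)\subset\mathcal D\subset B(0,R/\rho)$, where $R\ge5$ and $\rho\in(0,1/2]$ is a constant.

We work with a Poisson process of $n$ expected points. Its intensity lies between $k/\Lambda$ and $\Lambda k$. Every failure probability below is $O(1/n)$, and conditioning on exactly $n$ points multiplies it by $O(\sqrt n)$. Expected numbers of tuples are computed by the Mecke formula [14].

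Put $\mathbf n(x)=-x/\|x\|$ if $\|x\|>1$, and let $\mathbf n(x)$ be a fixed unit vector otherwise. Let $B_x=B(x+\mathbf n(x),\rho)$. By convexity, $B_x\subset\mathcal D$ for all $x\in\mathcal D$. If $\|x\|>1$, all points of $B_x$ have smaller norm than $x$.

**Lemma A.1.** *There are constants $\eta\in(0,\rho/2]$ and $c_0>0$ with the following property. For $x,x'\in\mathcal D$ at distance $D>0$, there is a set $Z(x,x')\subset B_x$ of volume at least $c_0\min\{D,1\}$. Each of its points is within distance 1 of exactly one of $x,x'$, and is more than $\eta$ from their bisecting hyperplane.*

*Proof.* If $D>3$, take $B_x\cap B(x,1)$. Otherwise let $\nu=(x'-x)/D$, and let $H(y)=\langle y-x,\nu\rangle-D/2$ be the signed distance to the bisector. Then

$$\|y-x'\|^2=\|y-x\|^2-2DH(y).\tag{2}$$

As $d\ge2$, a slab of width $6\eta$ meets the unit sphere in measure $O(\sqrt\eta)$. For small $\eta$, the unit vectors $\theta$ with $\|\theta-\mathbf n(x)\|\le\rho/2$ and $|H(x+\theta)|>3\eta$ therefore have measure bounded below.

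For each such $\theta$, include the points $y=x+\ell\theta$ with $0<|\ell-1|<\eta D/3$, where $\ell-1$ has the sign of $H(x+\theta)$. These points lie in $B_x$ and have total volume $\Omega(D)$. For each of them, $H(y)$ has the sign of $\ell-1$, $|H(y)|>2\eta$, and $|\ell^2-1|\le\eta D$. By (2), $\|y-x\|^2-1$ and $\|y-x'\|^2-1$ have opposite signs. ∎

*Proof of Theorem 4.1.* Put $\delta=3\Lambda\log n/(c_0k)$, and take $C$ large enough that $\delta\le\eta$. The expected number of ordered node pairs with $\|u-u'\|>\delta$ and no node in $Z(u,u')$ is at most $n^2\cdot n^{-3}$. Assume that there is none.

Cover $B(0,2)$ by $m=O(1)$ balls of radius $\eta/6$ centered in it. For large $C$, each contains a node with probability $1-O(1/n)$. Choose one landmark from each, allowing repetitions. Call a node *localized* if its whole final class lies within distance $\eta$ of it.

Every node $u\in B(0,1)$ is localized. Indeed, let $\|u-u'\|>\eta$, and let $\nu$ be the unit vector from $u$ toward $u'$. Some landmark lies within $\eta/3$ of $u-(1-\eta/2)\nu$. It belongs to $N[u]\setminus N[u']$, so $u$ and $u'$ have different colors by (1).

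*Claim: if all nodes in $B_u$ are localized, then the class of $u$ lies within $\delta$ of $u$.* Suppose that $u'$ has the color of $u$ and $\|u-u'\|>\delta$. Take a node $w\in Z(u,u')$. It belongs to exactly one of $N[u],N[u']$. By (1), some $w'$ of the same color belongs only to the other. Then $w$ and $w'$ lie on opposite sides of the bisector, so $\|w-w'\|>\eta$. This contradicts the localization of $w$.

By the claim and induction on $\|u\|$, all nodes are localized. Applying the claim once more shows that every class has diameter at most $\delta$. ∎

Call two distinct classes *linked* if there is both an edge and a non-edge between them. A *block* is the union of the classes in one connected component of this relation. Put $s=1+\lceil8\log n/\log K\rceil$.

**Lemma A.2.** *With probability $1-O(1/n)$, the following hold. If $k\ge\log^3n$, every block of the above coloring has fewer than $s$ nodes. If $k\le1/\log n$, every component of $G$ has fewer than $s$ nodes.*

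*Proof.* Let $k\ge\log^3n$, and let $X,Y$ be linked. By (1), the graph between them is biregular. So a node $w\in Y$ has a neighbor $u\in X$ and a non-neighbor $u'\in X$, and some $w'\in Y$ is adjacent to $u'$ but not to $u$. Therefore

$$1-\|u-w\|^2\le\|u-w'\|^2+\|u'-w\|^2-\|u-w\|^2-\|u'-w'\|^2=2\langle u-u',w-w'\rangle\le2\delta^2.$$

Let $J$ join two nodes if their distance is at most $\delta$ or their squared distance lies in $[1-2\delta^2,1]$. Every block is connected in $J$. The expected $J$-degree of any point is at most some $\kappa=O(k\delta^2)=O(k^{-1/3})$.

If $k\le1/\log n$, take $J=G$ and $\kappa=O(k)$ instead. In both cases $e\kappa\le K^{-1/4}$. The expected number of $s$-node trees in $J$ is at most

$$n\kappa^{s-1}s^{s-2}/s!\le en(e\kappa)^{s-1}\le e/n.\qquad∎$$

*Proof of Theorem 4.2.* Let $k\ge\log^3n$. With the landmarks as parameters, each class is defined by a formula of $C^{m+2}$. Consider the sentence asserting that there are $m$ parameters for which:

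1. these formulas partition the nodes into sets of the same sizes as in $G$;
2. classes in different blocks are completely joined or not joined at all, as in $G$;
3. for each block, there are distinct nodes realizing its colors and its adjacency matrix.

By reusing variables, we can write this sentence in $C^{m+s}$. It holds in $G$. In any model, the witnesses in item 3 together give an isomorphism from $G$. Hence $\dim(G)\le m+s$.

Let $k\le1/\log n$. For a connected graph $F$ with fewer than $s$ nodes, "the component of $x$ is isomorphic to $F$" is expressible with $s$ variables. Counting these nodes for each $F$, and counting all nodes, defines $G$. Hence $\dim(G)\le s$. ∎

## B Proof of Theorem 4.3

We use Babai's string canonization theorem [3, 4]. Let $\Gamma$ be a permutation group on $\{1,\dots,N\}$, given by generators, and let $w$ be a string of length $N$. One can compute a string $w^*$ in the $\Gamma$-orbit of $w$ that depends only on $\Gamma$ and that orbit, together with the coset of elements mapping $w$ to $w^*$. The time is $\exp((\log N)^{O(1)})$, up to a polynomial in the input length.

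**Lemma B.1.** *A graph with ordered color classes of size at most $\beta$ can be canonized in time $\exp((\log\beta)^{O(1)})\,n^{O(1)}$.*

*Proof.* Sort the nodes by color. Let $A$ be the adjacency matrix, and let $\Gamma$ be the product of the symmetric groups on the color intervals. Process the pairs $(I,I')$ of intervals in lexicographic order.

For each pair, canonize the submatrix on $I\times I'$ under the action induced by $\Gamma$, which has degree at most $\beta^2$. Lift one canonizing element to $\Gamma$ and apply it to $A$. Then replace $\Gamma$ by the stabilizer of the new submatrix. Lifts and preimages take polynomial time by the Schreier–Sims method.

By induction, isomorphic inputs always have the same $\Gamma$ and matrices in the same $\Gamma$-orbit. At the end $\Gamma$ fixes $A$, so the matrices coincide. ∎

Put $L=\lceil3\log n\rceil$ and $\beta=\log^{d+4}n$. The *profile* of a node is $(|S_1|,\dots,|S_L|)$, where $S_i$ is the set of nodes at hop distance exactly $i$ from it.

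**Lemma B.2.** *If $k\le\log^3n$, then with probability $1-O(1/n)$, no component of $G$ contains more than $\beta$ nodes with the same profile.*

*Proof.* Add a point $x$ to the process and explore from $S_0=\{x\}$. Let $U_0=\emptyset$, and let $U_i$ be the union of the unit balls around $S_0\cup\dots\cup S_{i-1}$. Then $S_i$ consists of the Poisson points in $U_i\setminus U_{i-1}$. This region is determined by the earlier steps and has not been examined, so $|S_i|$ is conditionally Poisson.

A Poisson variable of any mean equals a given integer $a\ge1$ with probability at most $e^{-a}a^a/a!\le1/e$. Every profile with positive entries therefore has probability at most $e^{-L}\le n^{-3}$.

The profile of $x$ depends only on the points in $B(x,L)$, so points more than $2L$ apart have independent profiles. Hence, with probability at least $1-1/n$, any two nodes with the same positive profile are within distance $2L$.

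A ball of radius $2L$ contains $O(\log^{d+3}n)$ points in expectation. By a Chernoff bound, with probability $1-O(1/n)$ every such ball around a node contains at most $\beta$ nodes. This bounds the classes with positive profiles. If a profile has a zero entry, the whole component lies within distance $L$ of that node and has at most $\beta$ nodes. ∎

*Proof of Theorem 4.3.* Color the nodes by their profiles. If all classes within each component have size at most $\beta$, canonize the components by Lemma B.1 and list them in sorted order.

Otherwise, run color refinement with canonically ordered colors from each of the $n^m$ landmark tuples. Apply Lemma B.1 to every resulting coloring whose classes have size at most $\beta$, and return the lexicographically least matrix. Fail if there is no such coloring.

The outcome is invariant under isomorphism. The time is polynomial because $\exp((\log\beta)^{O(1)})=n^{o(1)}$. The algorithm succeeds by Lemma B.2 if $k\le\log^3n$, and by Lemma A.2 otherwise. ∎

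## C Proof of Theorem 4.4

For every $t=6\cdot2^a$, there is a connected bipartite cubic graph $F$ on $\{1,\dots,t\}$ whose second eigenvalue is at most $2\sqrt2$ [15]. Every non-empty set $S$ of at most $t/2$ vertices has at least $(3-2\sqrt2)|S|/2>|S|/12$ outgoing edges. By König's theorem, $F$ has a proper edge coloring with colors $1,2,3$.

Put $C_1=19(27d+2)$ and $c=1/(1152C_1)$. Choose the largest such $t$ with $K^{C_1t}\le n^{1/4}$. It exists because $j\ge1$, and it satisfies

$$j+1\le t/72,\qquad t\le\log n\le K\le n^{1/4}.$$

**Step 1: the configuration.** We work in $\mathbb R^3\subset\mathbb R^d$. Let $\mathbf e$ be the vertical unit vector. Let $\mathbf a_1,\mathbf a_2,\mathbf a_3$ be horizontal unit vectors at mutual angles $120^\circ$, and let $\mathbf b_i$ be $\mathbf a_i$ rotated horizontally by $90^\circ$. Put

$$\varepsilon=K^{-3},\qquad\mu=\varepsilon^3,\qquad h_v=\frac v{10t},\qquad\sigma_i=\sqrt{1-i^2\varepsilon^2},$$

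$$\mathbf g_{v,i}=\left(h_v+\sigma_i+\sigma_i\cos\tfrac\varepsilon2\right)\mathbf e+\sigma_i\sin\tfrac\varepsilon2\,\mathbf b_i,\qquad\alpha_{vw}=\sqrt{1-2\mu^2-(h_v-h_w)^2/4}.$$

We define the following *clusters* for every vertex $v$, color $i$, and edge $vw$ of color $i$. The sign $\xi$ ranges over $\pm1$.

| Cluster | Points | Anchor |
|---|---|---|
| $X_v$ | $h_v\mathbf e$, and $h_v\mathbf e+\mu\mathbf a_l$ for $l=1,2,3$ | $h_v\mathbf e$ |
| $P_{v,i}$ | $(h_v+\sigma_i-\xi\mu^2)\mathbf e+\xi i\varepsilon\,\mathbf a_i$ | $(h_v+1)\mathbf e$ |
| $T_{v,i}$ | $\mathbf g_{v,i}+\xi\mu\,\mathbf a_i$ | $(h_v+2)\mathbf e$ |
| $Y_{vw}$ | $\frac12(\mathbf g_{v,i}+\mathbf g_{w,i})+\alpha_{vw}\mathbf b_i+\xi\mu\,\mathbf a_i$ | $\left(\frac{h_v+h_w}2+2\right)\mathbf e+\sqrt{1-\frac{(h_v-h_w)^2}4}\,\mathbf b_i$ |

There are $19t$ points. They are pairwise at least $\mu$ apart, and each lies within $4\varepsilon$ of its anchor.

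**Step 2: its edges.** We first compare the anchors.

- Two anchors on the axis are at distance 1 only if they have the same $v$ and lie on consecutive levels. Otherwise their distance differs from 1 by at least $1/(10t)$.
- The anchor of $Y_{vw}$ has squared distance $1+(h_u-h_v)(h_u-h_w)$ from $(h_u+2)\mathbf e$. It is more than $1.3$ from all lower anchors.
- Two $Y$-anchors are less than $0.2$ apart if their colors agree, and more than $1.7$ apart otherwise.

Every squared anchor distance thus equals 1 or differs from 1 by at least $(10t)^{-2}\gg\varepsilon$. In the latter case, the two clusters are completely joined or not joined at all. Each cluster is a clique.

The next table lists all remaining pairs. Superscripts denote signs, and $vw$ has color $i$.

| Pair | Squared distance minus 1 |
|---|---|
| $h_v\mathbf e$ and $P_{v,i}^\xi$ | $-2\xi\sigma_i\mu^2+\mu^4$ |
| $h_v\mathbf e+\mu\mathbf a_l$ and $P_{v,i}^\xi$ | $-2\xi i\varepsilon\mu\langle\mathbf a_i,\mathbf a_l\rangle+O(\mu^2)$ |
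| $P_{v,i}^\xi$ and $T_{v,i}^{\xi'}$ | $-2\xi\xi'i\varepsilon\mu+O(\mu^2)$ |
| $T_{v,i}^\xi$ and $Y_{vw}^{\xi'}$ | $-2\xi\xi'\mu^2$ |
| $P_{v,l}^\xi$ and $T_{v,i}^{\xi'}$, $l\ne i$ | $\varepsilon^2\left(2(l^2-i^2)-\xi l\langle\mathbf b_i,\mathbf a_l\rangle\right)+O(\varepsilon^3)$ |
| $T_{v,l}^\xi$ and $Y_{vw}^{\xi'}$, $l\ne i$ | $\frac32\alpha_{vw}\varepsilon+O(\varepsilon^2)$ |

Rows 1, 2 and 4 are direct expansions. Rows 3 and 5 use the following identity for $\mathbf q=(h_v+\sigma_l)\mathbf e+\xi l\varepsilon\mathbf a_l$:

$$\|\mathbf g_{v,i}-\mathbf q\|^2-1=2\sigma_i\left[(\sigma_i-\sigma_l)\left(1+\cos\tfrac\varepsilon2\right)-\xi l\varepsilon\sin\tfrac\varepsilon2\,\langle\mathbf b_i,\mathbf a_l\rangle\right].$$

Row 6 uses $\mathbf g_{v,i}-\mathbf g_{v,l}=\frac\varepsilon2(\mathbf b_i-\mathbf b_l)+O(\varepsilon^2)$.

In row 5, the first term in the parentheses has absolute value at least 6, and the second at most 3. So the signs in rows 5 and 6 do not depend on $\xi,\xi'$. These clusters are also completely joined or not joined at all.

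Identify each two-point cluster with $\mathbb F_2$ through $\xi=(-1)^y$. Identify $X_v$ with $\{x\in\mathbb F_2^3:x_1+x_2+x_3=0\}$, where $h_v\mathbf e$ is $0$ and $h_v\mathbf e+\mu\mathbf a_l$ is the non-zero vector with $x_l=0$. Then:

- by rows 1 and 2, $x\in X_v$ and $y\in P_{v,i}$ are adjacent if and only if $x_i+y=0$;
- by rows 3 and 4, the two-point clusters there are joined according to $y+y'=0$.

Call these pairs of clusters *links*. They form a graph $Q$, which is $F$ with every edge subdivided five times.

Now replace $\mu\mathbf a_l$ by $-\mu\mathbf a_l$ in $X_1$, and replace $-\xi\mu^2$ by $+\xi\mu^2$ in $P_{1,1},P_{1,2},P_{1,3}$. This moves nine points by at most $2\mu=2K^{-9}$. It reverses the signs in rows 1 and 2 for $v=1$ and no other signs. The three link equations at $X_1$ thus acquire right-hand side 1.

Before and after the move, all squared distances differ from 1 by at least $\mu^2$. Both graphs are therefore unchanged if each point is perturbed by at most $\mu^3$ in $\mathbb R^d$.

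**Step 3: the configuration occurs.** The domain contains $\Omega(n/k)$ disjoint balls of radius 5. Translate the configuration to the center of one of them, and consider the event that:

1. the ball of radius $\mu^3$ around each of the $19t$ points contains exactly one node;
2. no other node has distance in $[1-5\varepsilon,1+5\varepsilon]$ from an anchor.

Each small ball contains at least $K^{-27d-2}$ nodes in expectation. All regions involved together contain $O(kt\varepsilon)=o(1)$ nodes in expectation. The event therefore has probability at least $\frac12K^{-C_1t}\ge\frac12n^{-1/4}$.

The events for different balls are independent, so one occurs with probability $1-e^{-\Omega(\sqrt n)}$. Apply the nine moves there to obtain $G'$. By item 2, every other node is adjacent to all or none of each cluster, and in the same way in $G$ and $G'$. Regard each such node as a cluster equal to the zero vector space.

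**Step 4: $G$ and $G'$ are not isomorphic.** Add a loop at every node of both graphs, and count homomorphisms from $Q$ to each. Fix the target cluster of every vertex of $Q$. If some edge of $Q$ is sent to two unjoined clusters, both counts are zero.

Otherwise the homomorphisms are the solutions of a linear system over $\mathbb F_2$. The coefficient matrix is the same for both graphs, and the system for $G$ is homogeneous. So $G$ has at least as many solutions as $G'$.

If each vertex of $Q$ is sent to its own cluster, the system for $G'$ has no solution. Indeed, in the sum of all equations each two-point variable occurs twice, each $X_v$ contributes $x_1+x_2+x_3=0$, and the right-hand side is 1. The total count is thus strictly larger for $G$.

**Step 5: $j$-WL does not distinguish them.** In each round of the bijective game, Spoiler lifts a pebble pair and Duplicator gives a bijection $V(G)\to V(G')$. Spoiler then pebbles a node and its image. Duplicator must keep the pebbled map a partial isomorphism.

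Let $S$ be a set of at most $j+1\le t/72$ clusters. Deleting them from $Q$ affects at most $t/24$ edges of $F$. If all components of $F$ without those edges had at most $t/2$ vertices, expansion would require more than $t/24$ deleted edges. Hence $Q-S$ has a unique component $\mathcal C(S)$ containing more than half of the clusters $X_v$. This component can only grow when $S$ shrinks.

A *shift* chooses a vector $\tau_X$ in every cluster $X$ and maps $x\in X$ in $G$ to $x+\tau_X$ in $G'$. It preserves adjacency except on some links, where it reverses adjacency. Call these links *defective*.

Changing $\tau_X$ can toggle any two prescribed links at $X$ and no others. The zero shift has three defective links, all at $X_1$, so some shift has exactly one. A single defect in $\mathcal C(S)$ can be moved to any link of $\mathcal C(S)$ without changing the shift on $S$.

Let $S$ be the set of pebbled clusters. Duplicator maintains a shift $\tau$ that agrees with the pebbles and has a single defect, lying in $\mathcal C(S)$. This remains true when a pebble pair is lifted.

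For each cluster $X$, she then chooses a shift $\tau^X$ that agrees with $\tau$ on $S$ and has its single defect in $\mathcal C(S\cup\{X\})$. She maps $X$ to itself according to $\tau^X$. These maps together form a bijection. If Spoiler pebbles a node of $X$, she adopts $\tau^X$.

The defective link never touches a pebbled cluster, so Duplicator wins with $j+1$ pebble pairs. ∎

## D Technical Remarks

**Remark (Group Theory).** Babai's theorem is needed only for $1/\log n<k<\log^3n$. Elsewhere the blocks or components have $O(\log n/\log\log n)$ nodes, so each can be canonized in polynomial time by trying all orderings.

**Limitation (Intermediate Degrees).** In that window, we prove polynomial-time canonization and the lower bound $\Omega(\log n/\log\log n)$. We do not prove a matching upper bound on the WL dimension.

**Limitation (The Plane).** Theorems 4.1–4.3 hold for $d=2$, but the construction in Appendix C uses three dimensions. We do not determine the WL dimension in the plane.

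**Limitation (Constants).** The exponent of the running time depends on the dimension and the domain, and the constant in Theorem 4.4 is small. The results are asymptotic and do not say at what graph size the obstruction becomes visible.
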